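# Collinear order in vector spin-glasses with slow, cold exchange interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary state of the mean-field XY spin-glass whose couplings evolve adiabatically slowly, at a temperature $1/n$ times that of the spins. The existing solution of this model uses order parameters that are isotropic in spin space. We prove that for every real $n\ge2$, as long as the quenched biases on the couplings are absent or weak, the isotropic spin-glass phase does not exist. The paramagnet gives way instead to a collinear phase, through a first order transition at a strictly higher temperature. In this phase the spin-glass order parameter is a matrix of rank one, and the distribution of spin angles has two antipodal peaks. For integer $n\ge2$ the rank-one property and the first order transition extend to spins with any number of components. For XY spins with biases of arbitrary strength, we exclude the isotropic spin-glass at all temperatures when $n$ is large enough, and we show that isotropy is broken at low temperature for every $n>0$. It is also broken at the parameter values where earlier simulations found a bimodal distribution of angles.

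## 1. Introduction

When the couplings of a spin-glass adapt slowly to the spin correlations and have their own heat bath, the replica dimension $n$ becomes a physical parameter, namely the ratio of the two temperatures [1–3]. Jongen, Anemüller, Bollé, Coolen and Pérez-Vicente [4, 5] applied this idea to XY spins, which can also be read as oscillators with Hebbian synapses. They assumed, as is customary for quenched couplings [6], that site averages respect the rotation symmetry. Their phase diagram is qualitatively that of the Ising case, with a transition out of the paramagnet that is continuous for $n\le2$ and discontinuous for $n>2$.

One of their simulations does not fit this assumption. At $n=5$ the histogram of spin angles becomes bimodal [5, figure 7], whereas it is flat in an isotropic state. This raises the question of what the ordered phase of the model really is.

The available rigorous results do not answer it. For Ising spins, the integer moments of the partition function are replica symmetric [7], its real moments were studied by Talagrand [8], and the model with an additional quenched interaction was solved for $0<n<1$ by Contucci and Mingione [9]. For quenched vector spins, Panchenko's formula [10] contains a maximum over the self-overlap matrix but does not locate it. A replica calculation supports isotropy for quenched two-component spins [11], while the analogous colour symmetry fails in Potts glasses with many colours [12]. Antipodal clusters are familiar from dynamical studies of adaptive oscillator networks [13, 14]. We know of no earlier determination of the ordered phase of a vector spin-glass with slow couplings.

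In this paper we determine that phase for $n\ge2$ and absent or weak biases, with $n$ real for XY spins and an integer for spins with three or more components. All frozen moments lie along a single axis as soon as they appear. The main ingredient is a comparison principle: at fixed Hilbert–Schmidt norm, the single-site free energy is largest for an order parameter of rank one. This principle is false for $1<n<2$. For XY spins with strong biases we prove the rank-one property for large $n$, down to any fixed fraction of the transition temperature, and we give explicit lower bounds on the anisotropy at low temperature.

Section 2 recalls the model, and section 3 states the free energy formula and the main theorem. The latter is proved in section 4. Section 5 treats strong biases and compares the results with the numerical findings of [5]. Section 6 lists what remains open. The interpolation arguments and one fluctuation estimate are given in the appendix.

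## 2. The model

The spins $S_1,\dots,S_N$ are unit vectors in $\mathbb R^m$, $m\ge2$. The XY model is the case $m=2$, $S_i=(\cos\theta_i,\sin\theta_i)$. For given couplings the spins are in equilibrium at temperature $T=1/\beta$, with partition function
$$Z=\int\exp\Big(\beta\sum_{i<j}J_{ij}\,S_i\cdot S_j\Big)dS ,$$
where $dS$ is the uniform probability measure. The couplings obey [5]
$$\frac{d}{dt}J_{ij}=N^{-1}\langle S_i\cdot S_j\rangle-\mu(J_{ij}-B_{ij})+N^{-1/2}\eta_{ij}(t),$$
with independent white noises of strength $2\tilde T$. The quenched biases $B_{ij}$ are independent centred Gaussians of variance $\tilde B/N$.

Put $n=T/\tilde T$ and $\tilde J=\tilde T/\mu$, and let $\mathbb E_J$ denote the average over independent Gaussian $J_{ij}$ of mean $B_{ij}$ and variance $\tilde J/N$. The stationary law of the couplings is this Gaussian law reweighted by $Z^n$. We set
$$\tilde Z=\mathbb E_JZ^n,\qquad f_N=\frac1{nN}\log\tilde Z,\qquad g_J=\beta^2\tilde J,\quad g_B=\beta^2\tilde B,\quad g=g_J+g_B .$$
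The independent parameters are $n,T,\tilde J>0$ and $\tilde B\ge0$. Probabilities refer to the biases, to the stationary couplings, and to replicas $S^1,S^2,\dots$ drawn independently at the same couplings. All limits are for $N\to\infty$ at fixed parameters, and "with high probability" means with probability tending to one.

The order parameters are the $m\times m$ overlap matrices
$$R(S,S')=\frac1N\sum_iS_i\,S_i'^{\mathsf T},\qquad R^{\alpha\alpha'}=R(S^\alpha,S^{\alpha'}).$$
We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\preceq$ for the order of positive semidefinite matrices. In an *isotropic spin-glass*, $R^{11}=\mathbb 1/m$ and $R^{12}$ is a non-zero multiple of an orthogonal matrix.

For XY spins the eigenvalues of $R^{11}$ are $(1\pm t)/2$, where
$$t=\Big|\frac1N\sum_je^{2\mathrm i\theta_j}\Big|$$
is the nematic order parameter. An isotropic spin-glass therefore has $t=0$ and $\det R^{12}\neq0$. Both spin-glass phases of [5] are of this kind.

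## 3. Statics

For symmetric $m\times m$ matrices $A\succeq0$ and $K$, let $h$ be a centred Gaussian vector with covariance $A$ and define
$$z(h)=\int e^{\,h\cdot S+\frac12S\cdot(K-A)S}\,dS,\qquad L(A,K)=\frac1n\log\mathbb E\,z(h)^n. \tag{1}$$
Let $\langle\cdot\rangle_h$ be the average over independent single spins with the weight appearing in $z(h)$, and put $\mathsf M[F]=\mathbb E[z^n\langle F\rangle_h]/\mathbb Ez^n$.

Without any isotropy assumption, the replica-symmetric functional is
$$\phi_g(D,Q)=L(gQ,gD)-\frac g4\big(\|D\|^2+(n-1)\|Q\|^2\big). \tag{2}$$
We maximize it over $\mathcal O=\{(D,Q):0\preceq Q\preceq D,\ \operatorname{tr}D=1\}$ and call the maximum $\Phi(g)$. The paramagnet is the point $(\mathbb 1/m,0)$, where $\phi_g=g/4m$. We write $\rho_{D,Q}$ for the law of one spin under $\mathsf M$ when $(A,K)=(gQ,gD)$.

**Theorem 1.** *Let $n>1$ be real, and let the biases be weak in the sense that $\tilde B\le\tilde T^2$, that is, $n^2g_B\le1$. Then $f_N\to\Phi(g)$ in probability. For every $\epsilon>0$, with high probability there are maximizers $(D,Q)$ and $(D',Q')$ of $\phi_g$, and a matrix $O$ of operator norm at most one, such that*
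$$\|R^{11}-D\|+\|R^{22}-D'\|+\|R^{12}-Q^{1/2}OQ'^{1/2}\|\le\epsilon , \tag{3}$$
*and such that the empirical law of the spins of $S^1$ is within $\epsilon$ of $\rho_{D,Q}$ in the bounded Lipschitz metric. Outside a countable set of values of $g$, one may also require $\big|\,\|R^{12}\|-\|Q\|\,\big|\le\epsilon$.*

This is the formula that one expects from the replica method, and it is proved in the appendix. Our main result identifies its maximizers. It uses the hypothesis

**(H)** $n\ge2$, and $n$ is an integer if $m\ge3$.

Let $g_{\rm iso}$ be the infimum of the values of $g$ at which some isotropic point $(\mathbb 1/m,q\mathbb 1/m)$ has a larger value of $\phi_g$ than the paramagnet. This is the transition point of the isotropic theory. The paramagnet becomes linearly unstable at $g=m^2$.

**Theorem 2.** *Assume (H). There is a number $g_c\in(0,m^2)$, depending on $m$ and $n$, with the following properties.*

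*(a) The paramagnet is the only maximizer of $\phi_g$ for $g<g_c$. It coexists with other maximizers at $g=g_c$, and it is not a maximizer for $g>g_c$.*

*(b) Every other maximizer is collinear: $Q=q\,ee^{\mathsf T}$ with $q>0$, where the unit vector $e$ spans the eigenspace of the largest eigenvalue of $D$. As $g\downarrow g_c$, the value $q$ stays bounded away from zero.*

*(c) No isotropic point with $q>0$ is a local maximum of $\phi_g$, and $g_c<g_{\rm iso}$.*

*(d) For $m=2$, at every collinear maximizer the density of $\rho_{D,Q}$ is a strictly increasing function of $|e\cdot S|$.*

For the unbiased XY model these theorems apply at all temperatures and all real $n\ge2$. In particular $\det R^{12}\to0$ throughout this region. Since
$$\det R^{12}=N^{-2}\sum_{i<j}\sin(\theta^1_i-\theta^1_j)\sin(\theta^2_i-\theta^2_j),$$
there is no chiral-glass order. At $n=2$, where the isotropic theory finds a continuous transition at $g=4$, the actual transition is discontinuous and occurs at a higher temperature.

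## 4. Instability of the non-collinear solutions

The stability analysis of [5] varies the scalar overlaps only. Here we vary the shape of the matrices. Put $\hat D=\mathsf M[S^1S^{1\mathsf T}]$ and $\hat Q=\mathsf M[S^1S^{2\mathsf T}]$. Gaussian differentiation of (1) gives
$$dL=\tfrac12\operatorname{tr}(\hat D\,dK)+\tfrac{n-1}2\operatorname{tr}(\hat Q\,dA). \tag{4}$$
For integer $n$ one also has
$$e^{nL}=\int\exp\Big(\sum_{\alpha<\alpha'}S^\alpha\cdot AS^{\alpha'}+\frac12\sum_\alpha S^\alpha\cdot KS^\alpha\Big)dS^1\cdots dS^n. \tag{5}$$
We use coordinates in which $A=\operatorname{diag}(a_1,\dots,a_m)$. The first two components of a spin are denoted by $c,s$, and those of replica $\alpha$ by $c_\alpha,s_\alpha$. The following two lemmas hold for all $m\ge2$ and all real $n\ge2$.

**Lemma 1.** *Let $a_1>a_2$, and let $K$ have no off-diagonal entry except possibly $K_{12}=K_{21}$. If $K$ maximizes $L(A,\cdot)$ among its rotations in the $(1,2)$ plane, then $K_{12}=0$ and $K_{11}\ge K_{22}$.*

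*Proof.* We first show that $K_{12}>0$ implies $\hat Q_{12}>0$. Fix $h_3,\dots,h_m$. Then $z=\int e^{h_1c+h_2s+K_{12}cs}\,d\pi$, where $\pi$ is invariant under $c\to-c$ and under $s\to-s$. For $h_1>0$ and $h_2\ge0$ we have $z(h_1,\pm h_2)=u\pm v$, with
$$u=\int\cosh(h_1c)\cosh(h_2s)\cosh(K_{12}cs)\,d\pi,\qquad v=\int\sinh(h_1c)\sinh(h_2s)\sinh(K_{12}cs)\,d\pi .$$
These functions and their derivatives $u_k,v_k$ with respect to $h_k$ are non-negative, and $u_1,v_2>0$.

Now $\hat Q_{12}$ is a positive multiple of $\mathbb E[z^{n-2}\,\partial_{h_1}z\,\partial_{h_2}z]$. The points $(h_1,\pm h_2)$ together contribute
$$(u+v)^{n-2}(u_1+v_1)(u_2+v_2)-(u-v)^{n-2}(u_1-v_1)(u_2-v_2)\ \ge\ 2(u-v)^{n-2}(u_1v_2+v_1u_2)>0 .$$
Their negatives contribute the same amount, so $\hat Q_{12}>0$.

If the upper $2\times2$ block of $K$ is scalar there is nothing to prove. Otherwise let $\omega$ be the angle between its leading eigenvector and the first axis. As a function of $\omega$, $L$ is even and $\pi$-periodic, and $K_{12}>0$ for $0<\omega<\pi/2$. Rotating $K$ has the same effect as rotating $A$ in the opposite sense. Hence (4) gives $dL/d\omega=-(n-1)(a_1-a_2)\hat Q_{12}<0$ on this interval, and the maximum is at $\omega=0$. ∎

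**Lemma 2.** *Let $K$ be diagonal with $\kappa=K_{11}-K_{22}\ge0$, and let $a_1>a_2>0$. Then*
$$\hat Q_{11}/a_1>\hat Q_{22}/a_2 . \tag{6}$$
*Consequently $L$ increases strictly as $(a_1,a_2)$ moves along a circle $a_1^2+a_2^2=\mathrm{const}$ from $a_1=a_2$ to $a_2=0$.*

*Proof.* Let $\partial$ generate the rotations of replica 1 in the $(1,2)$ plane, so that $\partial c_1=-s_1$ and $\partial s_1=c_1$. Let $F$ be a smooth function of $p$ replicas. Rotation invariance of $dS$ gives
$$\langle\partial F\rangle_h=\big\langle F\,\big(h_1s_1-h_2c_1+(\kappa-a_1+a_2)s_1c_1\big)\big\rangle_h .$$
Under $\mathsf M$, Gaussian integration by parts replaces $h_1$ by $a_1\big(c_1+\dots+c_p+(n-p)c_{p+1}\big)$, and likewise for $h_2$. Therefore, for every real $n$,
$$\mathsf M[\partial F]=\mathsf M\Big[F\Big(\kappa s_1c_1+\sum_{\alpha=2}^p\tau_\alpha+(n-p)\tau_{p+1}\Big)\Big],\qquad\tau_\alpha=a_1s_1c_\alpha-a_2c_1s_\alpha . \tag{7}$$

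We need the eight moments
$$\begin{aligned}
U&=\mathsf M[s_1^2c_2^2],& V&=\mathsf M[s_1c_1s_2c_2],& G_1&=\mathsf M[s_1^2c_1c_2],& G_2&=\mathsf M[c_1^2s_1s_2],\\
W_1&=\mathsf M[s_1^2c_2c_3],& W_2&=\mathsf M[c_1^2s_2s_3],& X&=\mathsf M[s_1c_1s_2c_3],& Y&=\mathsf M[s_1s_2c_3c_4].
\end{aligned}$$
Averaging over the signs of $c$ and $s$ shows that $\langle c^ks^l\rangle_h$ has the sign of $h_1^kh_2^l$ when $h_1h_2\ne0$. Each of the eight moments has even total degree in $c$ and in $s$, so all of them are positive. Moreover $W_2\ge Y$, because $\langle c^2\rangle_h\ge\langle c\rangle_h^2$.

The choices $F=s_1c_2$, $F=-c_1s_2$ and $F=s_2c_3$ in (7) give, in this order,
$$\begin{aligned}
\hat Q_{11}&=\kappa G_1+a_1U-a_2V+(n-2)(a_1W_1-a_2X),\\
\hat Q_{22}&=-\kappa G_2+a_2U-a_1V+(n-2)(a_2W_2-a_1X),\\
0&=\kappa X+(a_1-a_2)\big(X+(n-3)Y\big)+a_1W_2-a_2W_1 .
\end{aligned}$$
The third identity can be rearranged as
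$$a_2(W_1-W_2)=\kappa X+(a_1-a_2)\big(X+(W_2-Y)+(n-2)Y\big),$$
so $W_1\ge W_2$. Eliminating $U$ from the first two gives
$$\frac{\hat Q_{11}}{a_1}-\frac{\hat Q_{22}}{a_2}=\kappa\Big(\frac{G_1}{a_1}+\frac{G_2}{a_2}\Big)+\Big(\frac{a_1}{a_2}-\frac{a_2}{a_1}\Big)\big(V+(n-2)X\big)+(n-2)(W_1-W_2).$$
Every term on the right is non-negative and the second is positive. This proves (6). Along the circle, (4) reads $dL=\frac{n-1}2\big(\hat Q_{11}/a_1-\hat Q_{22}/a_2\big)a_1\,da_1$, which proves the last assertion. ∎

**Proposition 1.** *Assume (H). Let $(A,K)$ maximize $L$ among the pairs with $A\succeq0$ and with prescribed values of $\|A\|>0$, $\|K\|$ and $\operatorname{tr}K$. Then $A=a\,ee^{\mathsf T}$, where $e$ is an eigenvector for the largest eigenvalue of $K$.*

*Proof.* Diagonalize $A$, and diagonalize $K$ within each eigenspace of $A$.

For $m\ge3$ we first show that $K$ is then diagonal, using the expansion that underlies Griffiths' inequality [15]. Suppose that $K_{kl}\neq0$ for some $k\neq l$. Then $a_k\ne a_l$, say $a_k>a_l$. Expand (5) in powers of the entries of $A$ and of the off-diagonal entries of $K$. The remaining weight is invariant under the sign change of any component of any replica, so every monomial has a non-negative integral.

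Replacing the off-diagonal entries of $K$ by their absolute values therefore does not decrease $L$. It preserves the constraints, so the new pair is again a maximizer. For this pair the same expansion gives $\hat Q_{kl}>0$, since the term of order $a_k|K_{kl}|$ is positive. By (4), a rotation of $A$ in the $(k,l)$ plane changes $L$ at the rate $\pm(n-1)(a_k-a_l)\hat Q_{kl}\neq0$. This is a contradiction.

Lemma 1 now applies in every coordinate plane with $a_k\neq a_l$, for $m=2$ as well as for $m\ge3$. It shows that $K$ is diagonal, and that the coordinates can be ordered so that both $a_k$ and $K_{kk}$ are non-increasing. If $a_2>0$, Lemma 2 increases $L$ within the constraints. Hence $a_2=0$. ∎

*Proof of Theorem 2.* Put $A=gQ$, $K=g(D-\mathbb 1/m)$ and $\mathcal N=\|K\|^2+(n-1)\|A\|^2$. Then
$$\phi_g(D,Q)-\frac g{4m}=L(A,K)-\frac{\mathcal N}{4g}. \tag{8}$$
By (4), $L$ is Lipschitz, so the right-hand side attains its maximum over all $A\succeq0$ and all traceless $K$. At a maximizer $\hat D=D$, $\hat Q-Q\preceq0$ and $(\hat Q-Q)Q=0$. Since $\hat Q\succeq0$, this forces $\hat Q=Q$. The maximizer thus lies in $\mathcal O$, and we may work on the larger domain. This observation holds for every $n>1$.

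*The transition.* Define $g_c$ by $1/(4g_c)=\sup_{\mathcal N>0}L/\mathcal N$. The Taylor coefficients of $nL$ at the origin are polynomials in $n$, so they can be read off from (5). One finds
$$L(A,K)=\frac{n-1}{4m^2}\|A\|^2+\frac{\|K\|^2}{4m(m+2)}+O(\mathcal N^{3/2}),$$
$$L(A,0)=\frac{n-1}{4m^2}\|A\|^2+\frac{(n-1)(n-2)}{6m^3}\operatorname{tr}A^3+O(\|A\|^4). \tag{9}$$
Thus $L/\mathcal N$ has upper limit $1/4m^2$ at the origin, and it tends to zero at infinity. For $n>2$, (9) shows that it exceeds $1/4m^2$ somewhere.

For $n=2$ take $A=a\,ee^{\mathsf T}$ and $K=\lambda(ee^{\mathsf T}-\mathbb 1/m)$ with $\lambda=O(a^2)$. The second and fourth moments of $e\cdot S$ are $1/m$ and $3/(m(m+2))$, and (5) gives
$$2\Big(L-\frac{\mathcal N}{4m^2}\Big)=\frac{(m-1)(a^2\lambda-\lambda^2)}{m^3(m+2)}+\frac{m^2-2m-2}{4m^4(m+2)^2}\,a^4+O(a^6).$$
For $\lambda=a^2/2$ the coefficient of $a^4$ is $(m^3+2m^2-4m-2)/(4m^4(m+2)^2)>0$.

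In both cases $0<g_c<m^2$, and the supremum is attained away from the origin. Together with (8) this proves (a).

*Maximizers with $Q\neq0$.* By Proposition 1 we may take $A=\operatorname{diag}(a_1,0,\dots,0)$, and $K$ diagonal with $K_{11}$ as its largest entry. The choice $F=s_1c_1$ in (7) gives
$$\hat D_{11}-\hat D_{22}=\kappa\,\mathsf M[s_1^2c_1^2]+(n-1)a_1G_1 . \tag{10}$$
Here $G_1>0$, because $\langle s^2c\rangle_h$ and $\langle c\rangle_h$ both have the sign of $h_1$. Hence $D_{11}>D_{22}$, and likewise $D_{11}>D_{kk}$ for all $k\ge2$.

*Maximizers with $Q=0$.* Take $D$ diagonal, and suppose that its largest eigenvalue $d$ has multiplicity $r<m$ and occupies the first $r$ places. Identity (10) with $A=0$, used in the $(k,l)$ plane, gives $g\,\mathsf M[S_k^2S_l^2]=1$ for the components $k\le r<l$ of a single spin. With $\xi=\sum_{k\le r}S_k^2$ we obtain
$$\frac{r(m-r)}g=\mathsf M[\xi(1-\xi)]\le rd(1-rd)<r(m-r)d^2,$$
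so $gd^2>1$. But $L(a\,e_1e_1^{\mathsf T},K)=L(0,K)+\frac{n-1}4d^2a^2+O(a^3)$, so a small $a>0$ increases (8). This is a contradiction. A maximizer with $Q=0$ is therefore the paramagnet.

*The jump.* A non-paramagnetic maximizer satisfies $L/\mathcal N\ge1/4g$. Since $g_c<m^2$, such maximizers stay away from the origin as $g\downarrow g_c$. Their limit points are non-paramagnetic maximizers at $g_c$, and these have $q>0$. This completes (b).

*The isotropic points.* The first assertion of (c) follows from Lemma 2. The supremum of $L/\mathcal N$ over the pairs $(a\mathbb 1,0)$ is either at most $1/4m^2$, or it is attained at some $a>0$. In the second case Lemma 2 gives a strictly larger value at a non-isotropic pair. In either case $g_c<g_{\rm iso}$.

*The angular density.* For $m=2$ and $A=\operatorname{diag}(a_1,0)$, a shift of $h_1$ shows that the density of $\rho_{D,Q}$ is proportional to
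$$e^{\frac12\kappa\cos^2\theta}\;\mathbb E\,z(h_1+a_1\cos\theta,\,0)^{n-1}.$$
By (b) we have $\kappa>0$. The function $z(\cdot,0)^{n-1}$ is even and convex, so the second factor is a non-decreasing function of $|\cos\theta|$. This proves (d). ∎

The threshold $n=2$ in Proposition 1 is sharp. For $1<n<2$ the cubic term in (9) is negative, so at $K=0$ and small $\|A\|$ an isotropic $A$ gives a larger value of $L$ than one of rank one.

## 5. Strong biases and the simulations

For the values $\tilde B=1$, $\tilde J=3$ used in [5], Theorem 1 reaches only $T\ge n$. We now allow biases of any strength, and restrict ourselves to $m=2$. Let $R'$ be the overlap of two configurations drawn with the same biases but with independent stationary couplings. A non-zero $R'$ signals freezing on the time-scale of the couplings, as in the phase SG2 of [5].

With $I_0,I_1$ the modified Bessel functions, put
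$$\gamma=ng_J=\frac{n\tilde J}{T^2},\qquad\mathcal I(r)=\sup_x\big(xr-\log I_0(x)\big),\qquad\gamma_c=\inf_{0<r<1}\frac{4\,\mathcal I(r)}{r^4}.$$
The number $\mathcal I(r)$ is the least relative entropy, with respect to $dS$, of a law on the circle whose mean has length $r$. The bound $I_0(x)\le e^{x^2/4}$ and the Poisson kernel as a trial law give
$$r^2\le\mathcal I(r)\le-\log(1-r^2).$$
From $I_0(10)=2815.716\ldots$ and $I_1(10)=2670.988\ldots$ [16] we obtain the reference point
$$r_0=I_1(10)/I_0(10)\approx0.94860,\qquad\mathcal I(r_0)\approx1.54303 . \tag{11}$$
In particular $4\le\gamma_c<7.7$.

**Theorem 3.** *Let $m=2$, and fix $\tilde B\ge0$, $\tilde J>0$, $\epsilon>0$ and $\Gamma<\infty$. There are $n_0$ and $c>0$ such that the following hold for all real $n\ge n_0$ and all temperatures with $\gamma\le\Gamma$.*

*(a) $\det R^{12}\to0$ in probability.*

*(b) If $\gamma\le\gamma_c-\epsilon$, then $R^{12}\to0$ and $t\to0$ in probability.*

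*(c) If $\gamma\ge\gamma_c+\epsilon$, then $t\ge c$ with high probability and $\liminf\mathbb E\|R^{12}\|^2\ge c$. If moreover $\tilde B>0$, then $\liminf\mathbb E\|R'\|^2\ge c$.*

*Proof.* With high probability $\|\beta B\|_{\rm op}\le3\sqrt{g_B}=O(n^{-1/2})$. Fix such a matrix $B$. By Proposition A in the appendix, (3) holds for near-maximizers of the functional $\phi_N$ in (A1), in which the biases are kept exactly.

Dropping the biases and the terms of order $g_J=\gamma/n$ changes $\phi_N$ by $O(n^{-1/2})$. What remains is $n^{-1}\log\mathbb E\,I_0(|h|)^n-\frac\gamma4\|Q\|^2$, where $h$ has covariance $\gamma Q/n$. Let $q_1\ge q_2$ be the eigenvalues of $Q$, and put $\psi(r)=\frac\gamma4r^4-\mathcal I(r)$. Laplace's method gives
$$\phi_N(D,Q)=\max_{0\le r<1}\Big[\psi(r)-\frac\gamma4(q_1-r^2)^2\Big]-\frac\gamma4q_2^2+\delta_n , \tag{12}$$
where $\delta_n\to0$ as $n\to\infty$, uniformly in $N$, in $(D,Q)\in\mathcal O$ and in $\gamma\le\Gamma$.

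For large $n$, near-maximizers therefore have $\gamma q_2\le1/4$. Lemma A then shows that for this fixed $n$, $q_2$ tends to zero as $\phi_N(D,Q)$ approaches its maximum, uniformly in $N$. With (3) this proves (a).

If $\gamma\le\gamma_c-\epsilon$, then $\psi(r)\le-\epsilon r^2/\gamma_c$. By (12), near-maximizers also have $\gamma q_1\le1/4$ for large $n$. Apply Lemma A to each of the two axes, and then once more, at $Q=0$, in a frame rotated by $\pi/4$. It follows that near-maximizers approach the paramagnet, which proves (b).

For $\gamma_c<\gamma\le7.7$, a maximizer of $\psi$ satisfies $\gamma r^4/4>\mathcal I(r)\ge r^2$, and hence $r^2>4/7.7$. The maximizers are non-decreasing in $\gamma$, so this bound holds for all $\gamma>\gamma_c$. By (12) and compactness, near-maximizers have $q_1\ge0.51$ when $\gamma_c+\epsilon\le\gamma\le\Gamma$ and $n$ is large. Since $D\succeq Q$, this gives $t\ge0.01$ with high probability.

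Finally, Gaussian integration by parts gives
$$\begin{aligned}
\partial_{g_J}\mathbb Ef_N&=\tfrac14\mathbb E\big[\|R^{11}\|^2+(n-1)\|R^{12}\|^2\big]+O(1/N),\\
\partial_{g_B}\mathbb Ef_N&=\tfrac14\mathbb E\big[\|R^{11}\|^2+(n-1)\|R^{12}\|^2-n\|R'\|^2\big].
\end{aligned} \tag{13}$$
Since $\mathbb Ef_N$ is convex in $\sqrt{g_J}$, we have $2g_J\,\partial_{g_J}\mathbb Ef_N\ge\mathbb Ef_N-\mathbb Ef_N|_{g_J=0}$. With (12), the first line gives $\frac\gamma2\liminf\mathbb E\|R^{12}\|^2\ge\max\psi$, up to an error that vanishes as $n\to\infty$.

The operator norm bound on $B$ gives $\partial_{g_B}\mathbb Ef_N\le(1+o(1))/(2\sqrt{g_B})$. Also $\|R^{12}\|^2\le\|R^{11}\|\,\|R^{22}\|$. The second line of (13) therefore gives
$$\mathbb E\|R'\|^2\ge\mathbb E\|R^{12}\|^2-\frac{2+o(1)}{n\sqrt{g_B}} .$$
Since $n\sqrt{g_B}=(n\gamma\tilde B/\tilde J)^{1/2}$ is large, (c) follows. ∎

**Theorem 4.** *Let $m=2$.*

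*(a) For all $n>0$ and $\tilde B\ge0$, and all temperatures with $\gamma\ge1$, with high probability*
$$t^2\ge1-\frac8\gamma\big(1+\log\gamma+\sqrt{g_J}+\sqrt{g_B}\big). \tag{14}$$
*At fixed $n$, $\tilde J$ and $\tilde B$, the right-hand side tends to one as $T\to0$.*

*(b) For $\tilde B=1$, $\tilde J=3$, $n=5$ and $T=1.1$, with high probability $t>0.2$.*

*Proof.* Choose signs $\sigma_j$ one after another so that $\sigma_j\sum_{i<j}B_{ij}\sigma_i\ge0$, as in [17]. Then $N^{-1}\sum_{i<j}B_{ij}\sigma_i\sigma_j\to\frac23(2\tilde B/\pi)^{1/2}$ in probability. Bound $\log Z$ from below by the Gibbs variational principle, using independent spins with means $\sigma_ire_1$, and then average over $J$. For every $r\in[0,1)$, with high probability
$$f_N\ge\frac\gamma4r^4-\mathcal I(r)+\frac23\sqrt{\frac{2g_B}\pi}\;r^2-o(1). \tag{15}$$

Let $Z_\tau$ be the part of $Z$ that comes from configurations with $t\le\tau$. Given $B$, the probability of $t\le\tau$ is
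$$\mathbb E_J[Z^{n-1}Z_\tau]/\tilde Z\le\big(\mathbb E_JZ_\tau^n/\tilde Z\big)^{\min(1,1/n)} .$$
This follows from $Z_\tau\le Z$ for $n\le1$ and from Hölder's inequality for $n>1$. It thus suffices to bound $(nN)^{-1}\log\mathbb E_JZ_\tau^n$ by a number strictly smaller than the limit in (15).

(a) With high probability $\mathbb E_J\log Z_\tau\le\frac N2\mathbb E_J\|\beta J\|_{\rm op}\le N(\sqrt{g_J}+\sqrt{g_B}+o(1))$. As a function of the standardized couplings, $\log Z_\tau$ has squared Lipschitz constant at most $Ng_J(1+\tau^2)/4$. Gaussian concentration gives
$$\frac1{nN}\log\mathbb E_JZ_\tau^n\le\sqrt{g_J}+\sqrt{g_B}+\frac\gamma8(1+\tau^2)+o(1).$$
For $r^2=1-1/\gamma$, the limit in (15) is at least $\frac\gamma4-\frac12-\log\gamma$. This proves (14).

(b) Here $g=4/1.21$ and $\gamma=15/1.21$. At the point (11), the limit in (15) exceeds $1.40$.

If all replicas have $t\le0.2$, then $\|R^{\alpha\alpha}\|^2\le0.52$ and $\|R^{\alpha\alpha'}\|_{\rm op}\le0.6$. Hence $\|R^{\alpha\alpha'}\|^2\le0.6\,\|R^{\alpha\alpha'}\|_*$, where $\|R\|_*$ is the maximum of $\operatorname{tr}(OR)$ over orthogonal $O$. Averaging over $B$ and $J$, and using Hölder's inequality for the five factors, we get
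$$\mathbb EZ_{0.2}^5\le e^{0.65gN}\int\prod_{\alpha=1}^5e^{0.15gN\sum_{\alpha'\ne\alpha}\|R^{\alpha\alpha'}\|_*}\le e^{0.65gN}\int e^{0.75gN\sum_{\alpha'=2}^5\|R^{1\alpha'}\|_*}.$$
By a finite net in the orthogonal group, the last integral is at most $e^{o(N)}I_0(0.75g)^{4N}$. Since $0.75g<2.5$ and $I_0(2.5)<3.29$,
$$\limsup\frac1{5N}\log\mathbb EZ_{0.2}^5\le0.13\,g+0.8\log3.29<1.39 .$$
Markov's inequality in $B$ completes the proof. ∎

These results have three consequences for the phase diagram of [5].

First, for any $\tilde B$ and $\tilde J$ and all sufficiently large $n$, there is no isotropic spin-glass at any temperature. Indeed $\sqrt{g_J}+\sqrt{g_B}\le\sqrt\gamma$ for large $n$, so (14) gives $t^2\ge1/2$ once $\gamma$ exceeds an absolute constant $\Gamma$. For $\gamma\le\Gamma$, Theorem 3(a) applies.

Secondly, the parameters of Theorem 4(b) are those of the bimodal histogram in [5]. A non-uniform distribution of angles is thus a property of the stationary state there, and it survives the limit $N\to\infty$.

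Thirdly, for $\tilde B=1$, $\tilde J=3$ and $n=10$, the isotropic solution is paramagnetic above $T=1.83$ [5, figure 2]. At $T=2$ it therefore predicts $f_N\to g/8=0.125$. However, (15) with $r=r_0$ gives $f_N>0.21$ with high probability.

## 6. Concluding discussion

For $n\ge2$ and absent or weak biases, slow couplings reduce the ordered phase of the XY spin-glass to one of Ising type. The spins select an axis and freeze along it, while their transverse components stay disordered. Lemma 2 gives the reason: whenever two directions are frozen, the free energy is improved by transferring order from the weaker to the stronger one. This fluctuation lies outside the space of scalar overlaps, which is why it does not appear among the Hessian eigenvectors of [5]. The nearest analogue known to us is the uniaxiality of the critical points in the Maier–Saupe theory of nematics [18].

Several questions are left open.

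- For $1<n<2$ and weak biases, Theorem 1 gives the free energy, but we have not classified the maximizers.
- For $m\ge3$, integrality of $n$ is used only in the first step of Proposition 1. We do not know how to remove it.
- For strong biases we have not computed the limiting free energy, and we have proved the exact rank-one property only in the range of Theorem 3.
- All results concern the stationary state in the adiabatic limit. They say nothing about the time needed to reach it.

## Appendix A. Interpolation and fluctuation estimates

### A.1. An arbitrary reference measure

We use Guerra's interpolation [19]. The device of constraining many replicas to equal mutual overlaps, and of passing to their barycentre, comes from the generalized TAP approach [20, 21].

Let $\nu$ be any non-zero finite measure on spin configurations, and let $Z=\int e^Hd\nu$, where $H$ is a centred Gaussian process with covariance $\frac12Ng_J\|R(S,S')\|^2$. The model at fixed biases is the case $d\nu=\exp(\beta\sum_{i<j}B_{ij}S_i\cdot S_j)\,dS$. Its covariance differs from the stated one by a constant, which changes $f_N$ by $O(1/N)$ and does not affect the law of the spins.

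For independent centred Gaussian fields $h_i$ with covariance $g_JQ$, put
$$H_0(S)=\sum_i\Big(h_i\cdot S_i+\frac{g_J}2S_i\cdot(D-Q)S_i\Big),$$
$$\phi_N(D,Q)=\frac1{nN}\log\mathbb E\Big(\int e^{H_0}d\nu\Big)^n-\frac{g_J}4\big(\|D\|^2+(n-1)\|Q\|^2\big). \tag{A1}$$

**Proposition A.** *Let $n\ge1$ be real and let $\epsilon>0$. Uniformly in $\nu$, $(nN)^{-1}\log\mathbb EZ^n-\max_{\mathcal O}\phi_N\to0$. Moreover, with high probability (3) holds for points of $\mathcal O$ at which $\phi_N\ge\max_{\mathcal O}\phi_N-\epsilon$.*

*Proof. Step 1: interpolation.* Let $\mathcal T$ be a set of $p$-tuples of configurations, and put $\zeta=n/p$. For $0\le s\le1$ define
$$H_s=\sqrt s\,H+\sqrt{1-s}\sum_ih_i\cdot S_i+(1-s)\frac{g_J}2\sum_iS_i\cdot(D-Q)S_i,\qquad Y_s=\int_{\mathcal T}e^{\sum_\alpha H_s(S^\alpha)}d\nu^{\otimes p}.$$
Let $\mathbb E_s$ be the average, reweighted by $Y_s^\zeta$, over two independent tuples $(S^\alpha)$ and $(\bar S^\alpha)$ from the corresponding Gibbs measure. Gaussian integration by parts gives
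$$\begin{aligned}
\frac d{ds}\frac{\log\mathbb EY_s^\zeta}{nN}={}&-\frac{g_J}4\big(\|D\|^2+(n-1)\|Q\|^2\big)+\frac{g_J}{4p}\,\mathbb E_s\Big[\sum_\alpha\|R^{\alpha\alpha}-D\|^2\\
&+\sum_{\alpha\ne\alpha'}\|R^{\alpha\alpha'}-Q\|^2+(\zeta-1)\sum_{\alpha,\alpha'}\|R(S^\alpha,\bar S^{\alpha'})-Q\|^2\Big].
\end{aligned}$$
For $p=1$ and no constraint, the square bracket is non-negative. Hence
$$\frac1{nN}\log\mathbb EZ^n\ge\max_{\mathcal O}\phi_N . \tag{A2}$$

Now take $p\ge n$ and $\delta>0$. Say that a $p$-tuple has *type* $(D,Q)$ if $\|R^{\alpha\alpha}-D\|\le\delta$ for all $\alpha$ and $\|R^{\alpha\alpha'}-Q\|\le\delta$ for all $\alpha\neq\alpha'$. Let $\mathcal T$ be the set of such tuples. Since $\zeta\le1$, the square bracket is at most $p^2\delta^2$. Dropping the constraint at $s=0$, and noting that $Y_1=Z^p\langle1_{\mathcal T}\rangle$, we obtain
$$\frac1{nN}\log\mathbb E\big[Z^n\langle1_{\mathcal T}\rangle^\zeta\big]\le\phi_N(D,Q)+\frac{g_Jp\delta^2}4 . \tag{A3}$$

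*Step 2: tuples with a type always exist.* For given $p$ and $\delta$ there are an integer $\ell$ and a finite set $\mathcal O'\subset\mathcal O$, both independent of $N$, such that any $\ell$ configurations contain a $p$-tuple with a type in $\mathcal O'$.

To see this, partition the unit ball of matrices into finitely many cells of diameter $\eta$. Colour each pair $\alpha<\alpha'$ by the cells of $R^{\alpha\alpha}$, $R^{\alpha'\alpha'}$ and $R^{\alpha\alpha'}$. For large $\ell$, Ramsey's theorem gives a monochromatic set of $2k$ configurations, where $k\ge p$ is prescribed. Let $u$ and $v$ be the barycentres of its first and second halves.

The traces of all the mutual overlaps agree up to $O(\eta)$, so $N^{-1}|u-v|^2=O(\eta+1/k)$. Each $R^{\alpha\alpha'}$ with $\alpha<\alpha'$ is within $\eta$ of $R(u,v)$. It is therefore within $O(\sqrt{\eta+1/k})$ of the symmetric matrix $Q=R(u,u)$, and so is its transpose. If $D$ is the mean of $R^{\alpha\alpha}$ over the first half, then $(D,Q)\in\mathcal O$. Take $\eta$ small, $k$ large, and $\mathcal O'$ a sufficiently fine net.

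It follows that $\binom\ell p\sum_{\mathcal O'}\langle1_{\mathcal T}\rangle\ge1$. Raise this to the power $\zeta\le1$, multiply by $Z^n$, and use subadditivity and (A3). Since $\delta$ is arbitrary, this gives the upper bound matching (A2).

*Step 3: only near-maximizing types occur.* Since $\langle1_{\mathcal T}\rangle\le\langle1_{\mathcal T}\rangle^\zeta$, (A2) and (A3) show that $p$ given replicas have type $(D,Q)$ with probability at most
$$\exp\Big[nN\Big(\phi_N(D,Q)-\max_{\mathcal O}\phi_N+\frac{g_Jp\delta^2}4\Big)\Big]. \tag{A4}$$
Choose $p$ large, then $\delta$ small, then $M$ much larger than $\ell$. From $M$ replicas remove disjoint $p$-tuples with types in $\mathcal O'$ until fewer than $\ell$ replicas remain. By (A4) and a union bound, with high probability all these types satisfy $\phi_N\ge\max\phi_N-\epsilon$.

*Step 4: typical overlaps.* The barycentre $u$ of a tuple of type $(D,Q)$ satisfies $\|R(u,u)-Q\|\le\delta+1/p$. For each spin component, the Gram matrix of the $p$ vectors $(S^\alpha-u)/\sqrt N$ has operator norm at most $1+p\delta$. Hence, whenever $|v_i|\le1$ for all $i$,
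$$\frac1p\sum_\alpha\|R(S^\alpha-u,v)\|^2\le m(\delta+1/p).$$
Apply this twice. For all but an arbitrarily small fraction of the pairs of replicas, the overlap is close to $R(u,u')$, where $u$ and $u'$ are the barycentres of their tuples. By the Cauchy–Schwarz inequality, $R(u,u')=R(u,u)^{1/2}OR(u',u')^{1/2}$ with $\|O\|_{\rm op}\le1$. Since the replicas are exchangeable, (3) follows. ∎

### A.2. Proof of Theorem 1

*No biases.* For $\tilde B=0$ we have $\phi_N=\phi_g$. Proposition A and compactness give the limit of $f_N$ and (3).

For the empirical law it suffices to treat finitely many continuous test functions $F$. In Step 2, colour also by the value of $N^{-1}\sum_iF(S_i)$, so that within a tuple these values lie within $\delta$ of a number $v$ from a finite set. Applying (A3) to the measure $e^{s\sum_iF(S_i)}dS$ shows that, for such tuples, one may add
$$s\Big(\int F\,d\rho_{D,Q}-v\Big)+|s|\delta+O(s^2)$$
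to the right-hand side of (A3). The constant in $O(s^2)$ depends only on $n$ and $F$. If $|v-\int F\,d\rho_{D,Q}|\ge\epsilon$ and $\delta$ is small, a suitable $s$ makes these tuples exponentially unlikely. They can then be excluded in Step 3.

*Weak biases.* The average $\mathbb E_B\tilde Z$ is the partition function of the unbiased model with $g_J$ replaced by $g$. Hence $\mathbb E_B\tilde Z=e^{nN\Phi(g)+o(N)}$. We claim that for $n^2g_B\le1$
$$\mathbb E_B\tilde Z^2\le e^{2nN\Phi(g)+o(N)}. \tag{A5}$$

The left-hand side equals $\mathbb E(ZZ')^n$, where $Z$ and $Z'$ have the same biases and independent couplings given the biases. The product $ZZ'$ is a partition function for spins $(S,S')\in\mathbb R^{2m}$. Up to a constant its covariance is $\frac N2\sum_{kl}w_{kl}R_{kl}^2$, where $w_{kl}=g$ in the two diagonal blocks and $w_{kl}=g_B$ elsewhere. The matrix $w$ is positive semidefinite and has non-negative entries. Steps 1 and 2 therefore apply, with multiplication by $g_J$ replaced by entrywise multiplication by $w$.

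Given a $2p$-tuple of pairs that has a type, re-pair it as $(S^\alpha,S'^{\alpha+p})_{\alpha\le p}$. For a fixed choice of indices, the re-paired replicas again have the product Gibbs law. So it suffices to consider types whose two matrices have the same off-diagonal block $P$. If the diagonal blocks are $(D,Q)$ and $(D',Q')$, then $n$ times the functional (A1) equals
$$n\phi_g(D,Q)+n\phi_g(D',Q')+\log\frac{\Psi(1)}{\Psi(0)}-\frac{n^2g_B}2\|P\|^2 .$$
Here $\Psi(s)=\mathbb E[z(h)^nz'(h')^n]$, where $z,z'$ are the functions (1) for the two blocks and the fields have cross-covariance $sg_BP$.

Since $z$ is even, $\Psi'(0)=0$. Since $0\preceq\nabla^2z^n\preceq n^2z^n\mathbb 1$, we have $\Psi''\le n^4g_B^2\|P\|^2\Psi$. Thus
$$\log\frac{\Psi(1)}{\Psi(0)}\le\frac{n^4g_B^2}2\|P\|^2\le\frac{n^2g_B}2\|P\|^2,$$
which proves (A5).

By the Paley–Zygmund inequality, $\tilde Z\ge\frac12\mathbb E_B\tilde Z$ with probability at least $e^{-o(N)}$. As a function of the standardized biases, $\log\tilde Z$ has Lipschitz constant $O(\sqrt N)$. Gaussian concentration and Jensen's inequality now give $f_N\to\Phi(g)$, in probability and in mean.

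In particular $\tilde Z\ge e^{-o(N)}\mathbb E_B\tilde Z$ with high probability. An event for the replicas that is exponentially unlikely in the unbiased model with parameter $g$ therefore has vanishing probability in the biased model. This applies to all the tuples excluded above, so (3) and the statement on the empirical law carry over.

*The norm of the overlap.* By (8), $\Phi(g)-g/4m$ is convex in $1/g$, so $\Phi$ is differentiable outside a countable set. At a point of differentiability, every maximizer satisfies $\|D\|^2+(n-1)\|Q\|^2=4\Phi'(g)$. By (13) and convexity in $\sqrt{g_J}$, the mean of
$$\Delta=4\Phi'(g)-\tfrac12\big(\|R^{11}\|^2+\|R^{22}\|^2\big)-(n-1)\|R^{12}\|^2$$
tends to zero. On the event (3),
$$\frac\Delta{n-1}=\tfrac12\big(\|Q\|-\|Q'\|\big)^2+\big(\|Q\|\,\|Q'\|-\|Q^{1/2}OQ'^{1/2}\|^2\big)+O(\epsilon).$$
Both terms on the right are non-negative, so both are small in probability. This proves the last assertion of Theorem 1. ∎

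### A.3. Transverse fluctuations

**Lemma A.** *Let $m=2$, $n\ge1$, $g_J\le1/40$ and $\|\beta B\|_{\rm op}\le1/4$. Let $(D,Q)\in\mathcal O$ with $Q=\operatorname{diag}(q_1,q_2)$ and $ng_Jq_2\le1/4$, where no ordering of $q_1$ and $q_2$ is assumed. Let $(D^0,Q^0)\in\mathcal O$ be obtained by setting $D_{12}$ and $q_2$ to zero. Then*
$$\phi_N(D,Q)\le\phi_N(D^0,Q^0)-\frac{g_J}8\big(2D_{12}^2+(n-1)q_2^2\big).$$

*Proof.* We start with a covariance bound of the kind used in [22]. Consider Ising spins with weight $\exp(\frac12\sigma\cdot G\sigma+v\cdot\sigma)$, where $\|G\|_{\rm op}\le1/4$. After adding $\mathbb 1/4$ to $G$ we may assume $0\preceq G\preceq\mathbb 1/2$. Write the quadratic factor as the average of $e^{\sigma\cdot G^{1/2}\xi}$ over a standard Gaussian vector $\xi$.

Given $\xi$ the spins are independent, and the potential of the marginal law of $\xi$ has Hessian at least $\mathbb 1/2$. For a unit vector $u$, the conditional variance of $u\cdot\sigma$ is at most $1$. Its conditional mean has squared gradient at most $1/2$, and hence variance at most $1$ by the Brascamp–Lieb inequality [23]. So the covariance matrix of $\sigma$ is at most $2\cdot\mathbb 1$ for every $v$. Since the mean vanishes at $v=0$, we obtain $|\langle\sigma\rangle|\le2|v|$.

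Now write $S_i=(x_i,y_i)$, $a=g_Jq_2$ and $\lambda=g_JD_{12}$. Let $h\in\mathbb R^N$ collect the second components of the fields, and let $L_N(a,\lambda)$ be the first term of (A1). Given $x$, the signs of the $y_i$ form an Ising system with couplings $\beta B_{ij}|y_i||y_j|$ and fields $|y_i|(h_i+\lambda x_i)$. Therefore
$$|\langle y\mid x\rangle|\le2\,|h+\lambda x| . \tag{A6}$$

Let $\tilde{\mathbb E}$ be the field average reweighted by $(\int e^{H_0}d\nu)^n$, and put $\hat q=N^{-1}\tilde{\mathbb E}|\langle y\rangle|^2$. Two integrations by parts give
$$N^{-1}\tilde{\mathbb E}|h|^2\le a+na^2+n^2a^2\hat q .$$
With (A6) this gives $\hat q\le8(a+na^2+n^2a^2\hat q+\lambda^2)$. Since $na\le1/4$, it follows that $\hat q\le20a+16\lambda^2$. The same bound holds for every smaller value of $a$.

As in (4), $\partial_aL_N=\frac{n-1}2\hat q$ and $\partial_\lambda L_N=N^{-1}\tilde{\mathbb E}\langle x\cdot y\rangle$. At $a=0$, (A6) bounds the modulus of the latter by $2|\lambda|$. Integrating first in $\lambda$ and then in $a$, we find
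$$L_N(a,\lambda)-L_N(0,0)\le\lambda^2+(n-1)(5a^2+8a\lambda^2)\le5\big(2\lambda^2+(n-1)a^2\big).$$
The quadratic term subtracted in (A1) is larger at $(D,Q)$ than at $(D^0,Q^0)$ by $(2\lambda^2+(n-1)a^2)/4g_J$. Since $5\le1/(8g_J)$, the lemma follows. ∎
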